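\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\F{\mathcal{F}}
\def\K{\mathcal{K}}
\def\one{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Almost Sure Linear Convergence of Stochastic AdaGrad and Adam\\ under the PL Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing linear convergence guarantees for AdaGrad and Adam under the Polyak-\L ojasiewicz (PL) inequality use exact gradients, stop at a neighborhood of the minimum, or concern particular models. We prove that both methods, run with stochastic gradients and constant parameters, converge linearly to the minimum with probability one, from every initial point. The objective is smooth, satisfies the PL inequality and may be non-convex. The noise obeys the second-moment bound that holds for interpolating models, and every constant momentum is allowed. For AdaGrad we find the exact range of stepsizes. If the objective is uniformly twice differentiable at its minimizers, linear convergence is guaranteed if and only if $h\le 2\epsilon/A$, where $A$ is the expected smoothness constant. On the same class of problems, stochastic gradient-descent needs a learning rate that is smaller by a factor of the order of the condition number. We also show that AdaGrad's linear convergence can fail in expectation, however small the stepsize.
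\end{abstract}

\section{Introduction}

We study the unconstrained problem
\begin{equation}
\min_{x\in\R^d} f(x),
\end{equation}
where $f$ need not be convex and is accessed through stochastic gradients. If $f$ is smooth and satisfies the Polyak-\L ojasiewicz (PL) inequality, gradient-descent converges linearly~\cite{karimi}. So does stochastic gradient-descent (SGD) with a small learning rate, provided that the model interpolates the data~\cite{bassily}. Chakrabarti and Baranwal~\cite{cb} gave counterparts of the first result for AdaGrad~\cite{duchi} and Adam~\cite{kingma}. We prove counterparts of the second, and we determine exactly which stepsizes AdaGrad admits.

We first fix the notation and the assumptions. The norm $\norm{\cdot}$ is Euclidean, and products, quotients and square roots of vectors are taken coordinate-wise. The initial point $x_0$ is deterministic. Given a filtration $(\F_k)$, the stochastic gradient $g_k$ at the iterate $x_k$ is $\F_{k+1}$-measurable, and $\E_k=\E[\,\cdot\mid\F_k]$.

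\begin{assumption}\label{a1}
$f$ attains its minimum value $f_*$. We write $X_*$ for the set of minimizers, $\Delta(x)=f(x)-f_*$ and $\Delta_k=\Delta(x_k)$.
\end{assumption}

\begin{assumption}\label{a2}
$f$ is differentiable and $\nabla f$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{a3}
There is $l>0$ with $\norm{\nabla f(x)}^2\ge 2l\Delta(x)$ for all $x$.
\end{assumption}

\begin{assumption}\label{a4}
There is $A\ge L$ such that $\E_k g_k=\nabla f(x_k)$ and $\E_k\norm{g_k}^2\le 2A\Delta_k$ for all $k$.
\end{assumption}

Assumption~\ref{a4} holds with $A=L$ for exact gradients. It also holds, for every batch size, when $f$ is an average of non-negative $A$-smooth losses and $f_*=0$. If $\Delta_0=0$, the iterates never move, so we suppose that $\Delta_0>0$. Then $l\le L$, and we set $\kappa=A/l\ge1$. Assumptions~\ref{a1}--\ref{a3} give
\begin{equation}\label{basic}
f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\tfrac L2\norm{y-x}^2,\qquad
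\norm{\nabla f(x)}^2\le 2L\Delta(x),\qquad
\Delta(x)\ge\tfrac l2\dist(x,X_*)^2 .
\end{equation}
The last inequality is the quadratic growth property of~\cite[Theorem~2]{karimi}. By the second one, $\sqrt\Delta$ is $\sqrt{L/2}$-Lipschitz, and therefore
\begin{equation}\label{shift}
\Delta(x+v)\le2\Delta(x)+L\norm v^2 .
\end{equation}

Both algorithms start from $\mu_0=\nu_0=0$ and iterate
\begin{equation}\label{alg}
\mu_{k+1}=\beta\mu_k+(1-\beta)g_k,\qquad
\nu_{k+1}=\theta\nu_k+\gamma g_k^2,\qquad
x_{k+1}=x_k-h\,\frac{\mu_{k+1}}{b_{k+1}},
\end{equation}
where $b_k=\sqrt{\nu_k}+\epsilon$, the parameters $h$ and $\epsilon$ are positive, and $\beta\in[0,1)$. AdaGrad is the case $\theta=\gamma=1$, and its original form has $\beta=0$. Adam, written without bias correction as in~\cite{cb}, is the case $\beta=\beta_1$, $\theta=\beta_2$, $\gamma=1-\beta_2$. We write $\lambda=\beta/(1-\beta)$. Our linear rate for AdaGrad uses one more assumption, which may be placed either on the objective or on the noise.

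\begin{assumption}\label{a5}
One of the following holds.
\begin{enumerate}[(a)]
\item $f$ is twice differentiable at each $\bar x\in X_*$, and there is a non-decreasing function $\omega$ with $\omega(0+)=0$ such that
\[
\norm{\nabla f(x)-\nabla^2f(\bar x)(x-\bar x)}\le\omega(\norm{x-\bar x})\,\norm{x-\bar x}\qquad(x\in\R^d,\ \bar x\in X_*).
\]
In this case we set $\Lambda=A$.
\item There is $M\ge1$ with $\E_k g_{k,i}^2\le M|\nabla_if(x_k)|^2$ for all $k,i$. In this case we set $\Lambda=L(M+2\lambda\sqrt M)$.
\end{enumerate}
\end{assumption}

Condition (a) holds if the Hessian is uniformly continuous, or if $f$ is twice differentiable and has a unique minimizer. Condition (b) is the noise model of~\cite{cb,wang} without its additive term. It holds with $M=1$ for exact gradients. For sampled gradients it is restrictive, since it forces $g_{k,i}=0$ whenever $\nabla_if(x_k)=0$.

We now turn to earlier work on AdaGrad. Theorem~1 of~\cite{cb} states linear convergence for exact gradients, $\beta=0$ and $\epsilon<1$. Its stepsize lies below a threshold that is at most $2\epsilon^2/L$, and its rate is not explicit. The stochastic result of~\cite{cb} concerns a variant with a delayed denominator and a neighborhood of the minimum. Xie, Wu and Ward~\cite{xie} proved linear convergence of the scalar variant AdaGrad-Norm. With stochastic gradients, they need strong convexity and a lower bound on the sampled gradient norms. Under interpolation or strong growth, rates of order $1/k$ are known in the convex~\cite{vaswani} and non-convex~\cite{wang} settings. Sublinear rates for coordinate-wise AdaGrad under more general noise appear in~\cite{hong,ou}. We know of no earlier proof that stochastic coordinate-wise AdaGrad converges linearly to the minimum of a general smooth PL function.

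For Adam, Theorem~2 of~\cite{cb} uses exact gradients and a momentum parameter that depends on the trajectory. Further linear rates appear in~\cite{vsb,zhu1}. With sampled gradients, Zhang et al.~\cite{zhang} proved a sublinear rate for decreasing stepsizes and $\beta_2$ near one, and they showed that Adam can diverge when $\beta_2$ is small. Zhu and Huang~\cite{zhu2} obtained linear convergence to a noise ball for a momentum-free method whose preconditioner is assumed bounded. The closest result is due to Gao~\cite{gao}. It gives a linear rate for mini-batch Adam on wide two-layer networks, on an event of high probability, with $\epsilon$ chosen according to the confidence level. Our result holds with probability one on the whole PL class, with parameters that do not depend on $x_0$.

Our analysis has a global part and a local part. The global part tracks a smoothed version of $\sqrt\Delta$ in place of $\Delta$. This function is Lipschitz, and the standard deviation of the noise is at most a constant multiple of it. As a result, the errors caused by curvature, by momentum, and by the correlation between $g_k$ and $b_{k+1}$ are all controlled by the normalized gradients $g_k/b_{k+1}$. This shows that the denominators converge almost surely. The local part then freezes the preconditioner and proves a contraction.

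Several ingredients are borrowed. Surrogate denominators and logarithmic bounds on normalized gradients come from~\cite{ward,faw,defossez}. The auxiliary iterate that removes momentum, and the form of the Lyapunov function in Case-I below, come from analyses of the heavy-ball method~\cite{ghadimi,sebbouh}. Linear rates for momentum SGD under the PL inequality are proved in~\cite{gess}. The fact that second-order regularity permits large SGD steps near $X_*$ is due to Liu et al.~\cite{liu}; see also~\cite{kassing}.

Our contributions are the following.
\begin{itemize}
\item Stochastic AdaGrad with any momentum converges almost surely for every stepsize. It converges linearly when $h\le2\epsilon/\Lambda$, with an explicit rate (Theorem~\ref{t1}). In the setting of~\cite[Theorem~1]{cb}, this range is $h\le 2\epsilon/L$.
\item Stochastic Adam with any constant momentum converges linearly almost surely, under explicit conditions on $\beta_2$ and $h$ (Theorem~\ref{t2}).
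\item Under Assumption~\ref{a5}(a), the threshold $2\epsilon/A$ is exact for every $\beta$, whereas SGD can fail once its learning rate reaches order $1/(\kappa A)$. Moreover, AdaGrad's linear rate need not hold in expectation (Theorem~\ref{t3}).
\end{itemize}

These results have some limitations. The noise must vanish at the minimizers. Our conditions for Adam are conservative and depend on $d$. They require $\beta_2$ near one, so Theorem~\ref{t2} does not contain the deterministic results that allow every $\beta_2$. Finally, in the example that proves exactness of the threshold, the law of $g_k$ depends on the past, as Assumption~\ref{a4} permits.

\section{Linear convergence of stochastic AdaGrad}

For $0<\eta_-\le\eta_+<2/\Lambda$, define
\[
\rho(\eta_-,\eta_+)=1-\tfrac1{12}(2-\Lambda\eta_+)\min\{l\eta_-,(1-\beta)^2\}\in(0,1).
\]
For $p\in(0,1)$, let $t_p$ be the smallest $t\ge\epsilon$ such that
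\[
t\ge\frac{96A^2\Gamma(t)^2}{hlp^2},\qquad\text{where}\qquad
\Gamma(t)=\sqrt{\frac{2\Delta_0}{A}}+\frac{11hd}{1-\beta}\Bigl(1+\log\bigl(1+t^2/\epsilon^2\bigr)\Bigr).
\]
Such a $t$ exists because $\Gamma$ grows logarithmically.

\begin{theorem}\label{t1}
Run AdaGrad, that is, \eqref{alg} with $\theta=\gamma=1$, with any $\beta\in[0,1)$ and $h,\epsilon>0$. Suppose that Assumptions~\ref{a1}--\ref{a4} hold, and for (ii) and (iii) also Assumption~\ref{a5}. Let $p\in(0,1)$.
\begin{enumerate}[(i)]
\item Almost surely, $\sum_k\Delta_k<\infty$ and $\nu_\infty=\lim_k\nu_k$ is finite and non-zero. Moreover, $\P(\norm{\nu_\infty}_1\le t_p^2)\ge1-p$.
\item If $h\le2\epsilon/\Lambda$, then almost surely $\Delta_k$ converges linearly to zero and $x_k$ converges linearly to a minimizer. More precisely, let $h>0$ be arbitrary, and let $\eta_-^\infty$ and $\eta_+^\infty$ be the smallest and largest values of $h/b_{\infty,i}$ over the coordinates with $\nu_{\infty,i}>0$. Then, almost surely on the event $\{\eta^\infty_+<2/\Lambda\}$,
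\[
\limsup_{k\to\infty}\Delta_k^{1/k}\le\rho(\eta^\infty_-,\eta^\infty_+)<1 .
\]
\item If $h<2\epsilon/\Lambda$, then with probability at least $1-p$,
\[
\Delta_k\le C\rho_p^{\,k}\quad\text{for all }k\ge0,\qquad\text{where }\rho_p=\rho\Bigl(\frac h{t_p+\epsilon},\frac h\epsilon\Bigr).
\]
The constant $C$ depends only on $p,d,l,L,A,h,\epsilon,\beta,\Delta_0$, and on $\omega$ or $M$.
\end{enumerate}
\end{theorem}

\begin{proof}
\noindent{\bf Step 1: a potential inequality.} We will reuse this step for Adam. We therefore allow either choice of $(\theta,\gamma)$, subject to
\begin{equation}\label{mild}
\theta\ge\tfrac12,\qquad \beta/\sqrt\theta\le(1+\beta)/2 .
\end{equation}
Both conditions hold for AdaGrad. Define
\[
u_k=\frac{g_k}{b_{k+1}},\quad w_k=\frac{\mu_k}{b_k},\quad q_k=\min\Bigl\{1,\frac{\norm{\nu_k}_1}{\epsilon^2}\Bigr\},\quad U_n=\sum_{k<n}\norm{u_k}^2,\quad Q_n=\sum_{k<n}q_k .
\]
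We have $|u_{k,i}|\le\gamma^{-1/2}$ and $w_{k+1}=\beta(b_k/b_{k+1})w_k+(1-\beta)u_k$. Since $b_k\le b_{k+1}/\sqrt\theta$, it follows that $|w_{k+1,i}|\le\frac{1+\beta}2|w_{k,i}|+(1-\beta)|u_{k,i}|$. Thus $|w_{\cdot,i}|$ is bounded by the convolution of $|u_{\cdot,i}|$ with a non-negative kernel of total mass $2$, and
\begin{equation}\label{w}
\norm{w_k}\le2\sqrt{d/\gamma},\qquad\sum_{k\le n}\norm{w_k}^2\le4U_n .
\end{equation}
As $x_{k+1}=x_k-hw_{k+1}$, each $x_k$ is a bounded random variable. All expectations over finite horizons below are therefore finite.

Next, $b_{k+1}^2\ge\nu_{k+1}+\epsilon^2$ and $1-1/y\le\log y$ give
\[
\gamma u_{k,i}^2\le\frac{\nu_{k+1,i}-\nu_{k,i}+(1-\theta)\nu_{k,i}}{\nu_{k+1,i}+\epsilon^2}
\le\log\frac{\nu_{k+1,i}+\epsilon^2}{\nu_{k,i}+\epsilon^2}+2(1-\theta)q_k .
\]
Summing over $k$ and $i$,
\begin{equation}\label{U}
\gamma U_n\le d\log\bigl(1+\norm{\nu_n}_1/\epsilon^2\bigr)+2(1-\theta)dQ_n .
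\end{equation}

Let $z_k=x_k-\lambda hw_k$. The recursion for $w_k$ yields
\begin{equation}\label{z}
z_{k+1}=z_k-hu_k+\lambda he_k,\qquad e_k=(1-b_k/b_{k+1})w_k .
\end{equation}
If $b_{k+1,i}\ge b_{k,i}$, then $1-b_{k,i}/b_{k+1,i}\le\sqrt\gamma|u_{k,i}|$. Otherwise, since $\theta\ge\frac12$,
\[
b_{k,i}/b_{k+1,i}-1\le(\theta^{-1/2}-1)\sqrt{\nu_{k,i}}/b_{k,i}\le(1-\theta)\sqrt{q_k}.
\]
So $\norm{e_k}\le\norm{w_k}(\sqrt\gamma\norm{u_k}+(1-\theta)\sqrt{q_k})$. By \eqref{w}, the Cauchy-Schwarz inequality and $1-\theta\le\sqrt\gamma$,
\begin{equation}\label{e}
\sum_{k<n}\norm{w_k}\norm{u_k}\le2U_n,\qquad\sum_{k<n}\norm{e_k}\le3\sqrt\gamma\,U_n+(1-\theta)Q_n .
\end{equation}

For a parameter $a>0$, we use the potential
\[
R(x)=\sqrt{a^2+2\Delta(x)/A},\qquad R_k=R(x_k).
\]
By \eqref{basic} and $A\ge L$, its gradient $\nabla R=\nabla f/(AR)$ has norm at most $1$. The identity
\[
\nabla R(x)-\nabla R(y)=\frac{\nabla f(x)-\nabla f(y)}{AR(x)}+\nabla R(y)\frac{R(y)-R(x)}{R(x)}
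\]
shows that $\nabla R$ is $(2/a)$-Lipschitz. Concavity of the square root and \eqref{basic} give $R(y)\le R(x)+\ip{\nabla R(x)}{y-x}+\norm{y-x}^2/(2a)$. Applying these three facts to \eqref{z},
\begin{equation}\label{Rstep}
R(z_{k+1})\le R(z_k)-h\ip{\nabla R(x_k)}{u_k}+\frac{h^2}a\Bigl(2\lambda\norm{w_k}\norm{u_k}+\tfrac12\norm{u_k}^2\Bigr)+\lambda h\norm{e_k}.
\end{equation}

To bound the inner product, put
\[
s_k=\sqrt{2A\Delta_k}\le AR_k,\qquad \tilde b_i=\sqrt{\theta\nu_{k,i}+\gamma s_k^2}+\epsilon,\qquad B_k=\sqrt{\norm{\nu_k}_1}+s_k+\epsilon .
\]
These quantities are $\F_k$-measurable, and $\sqrt\gamma s_k\le\tilde b_i\le B_k$. We have $|b_{k+1,i}-\tilde b_i|\le\sqrt\gamma\,\bigl||g_{k,i}|-s_k\bigr|$ and $\E_k(|g_{k,i}|-s_k)^2\le2s_k^2$. Write $\nabla_i=\nabla_if(x_k)$. Unbiasedness and the Cauchy-Schwarz inequality give
\[
\Bigl|\E_ku_{k,i}-\frac{\nabla_i}{\tilde b_i}\Bigr|
=\frac{|\E_k[u_{k,i}(\tilde b_i-b_{k+1,i})]|}{\tilde b_i}
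\le\frac{s_k\sqrt{2\gamma\,\E_ku_{k,i}^2}}{\tilde b_i}.
\]
By Young's inequality,
\[
\nabla_i\,\E_ku_{k,i}\ge\frac{\nabla_i^2}{2\tilde b_i}-\frac{\gamma s_k^2}{\tilde b_i}\E_ku_{k,i}^2\ge\frac{\nabla_i^2}{2B_k}-\sqrt\gamma\,s_k\E_ku_{k,i}^2 .
\]
We sum over $i$, apply the PL inequality and divide by $AR_k$:
\begin{equation}\label{bias}
\E_k\ip{\nabla R(x_k)}{u_k}\ge\frac{\Delta_k}{\kappa R_kB_k}-\sqrt\gamma\,\E_k\norm{u_k}^2 .
\end{equation}
Let $T$ be a bounded stopping time. Sum \eqref{Rstep} over $k<T$ and take expectations. Using \eqref{e}, \eqref{bias}, $1+\lambda=1/(1-\beta)$ and $R_T\le R(z_T)+2\lambda h\sqrt{d/\gamma}$, we obtain
\begin{equation}\label{master}
\E R_T+\frac h\kappa\,\E\sum_{k<T}\frac{\Delta_k}{R_kB_k}
\le R_0+\frac h{1-\beta}\Bigl[2\sqrt{d/\gamma}+4\Bigl(\frac ha+\sqrt\gamma\Bigr)\E U_T+(1-\theta)\E Q_T\Bigr].
\end{equation}

\medskip
\noindent{\bf Step 2: proof of (i).} Take $\theta=\gamma=1$ and $a=h$. Write $t=t_p$, $\Gamma=\Gamma(t_p)$ and $r=4\Gamma/p$, and let
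\[
\tau=\inf\{k:\ \norm{\nu_k}_1>t^2\ \text{ or }\ R_k>r\}.
\]
Fix $K\ge1$ and let $T=\min\{\tau,K\}$. Since $R_0\le h+\sqrt{2\Delta_0/A}<r$, we have $T\ge1$. Applying \eqref{U} at time $T-1$ and using $\norm{u_{T-1}}^2\le d$, we get $U_T\le d+d\log(1+t^2/\epsilon^2)$. Hence the right side of \eqref{master} is at most $\Gamma$.

Since $\Gamma\ge h$ and $A\ge l$, the definition of $t_p$ gives $Ar\le t$. For $k<\tau$ we therefore have $R_k\le r$ and $B_k\le3t$. So \eqref{master} yields
\begin{equation}\label{sums}
\E R_T\le\Gamma,\qquad \E\norm{\nu_T}_1\le2A\,\E\sum_{k<T}\Delta_k\le\frac{6A^2\Gamma rt}{hl}=\frac{24A^2\Gamma^2t}{hlp}\le\frac{pt^2}4 .
\end{equation}
By Markov's inequality, $\P(\tau\le K)\le p/2$. Letting $K\to\infty$ gives $\P(\tau<\infty)\le p/2$.

Define $N(x,\mu)=\Delta(x)+\norm\mu^2$ and $N_k=N(x_k,\mu_k)$. By convexity, $\norm{\mu_{k+1}}^2\le\beta\norm{\mu_k}^2+(1-\beta)\norm{g_k}^2$, so $\sum_{k\le n}\norm{\mu_k}^2\le\norm{\nu_n}_1$. Then \eqref{sums} implies
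\begin{equation}\label{Nsum}
\E\sum_{k<\tau}N_k\le C_1:=t^2(1+1/A).
\end{equation}
As $p$ is arbitrary, $\nu_\infty$ and $\sum_kN_k$ are finite almost surely. If $\nu_\infty=0$, then $\Delta_k=\Delta_0>0$ for all $k$, so this event has probability zero. This proves (i).

\medskip
\noindent{\bf Step 3: contraction for a nearly constant preconditioner.} Let $\K$ be the set of diagonal matrices whose diagonal entries lie in a fixed compact subinterval of $(0,2/\Lambda)$. For $D\in\K$ with smallest and largest diagonal entries $\eta_-$ and $\eta_+$, write
\[
\norm v_D^2=\ip v{Dv},\qquad\sigma=2-\Lambda\eta_+,\qquad m=\min\{l\eta_-,(1-\beta)^2\},\qquad\rho(D)=1-\sigma m/12 .
\]
Both $\sigma$ and $m$ are bounded away from zero on $\K$. From the state $(x,\mu)=(x_k,\mu_k)$, with $g=g_k$, consider the frozen step
\[
\mu'=\mu_{k+1}=\beta\mu+(1-\beta)g,\qquad x'=x-D\mu' .
\]
Put $z=x-\lambda D\mu$ and $z'=x'-\lambda D\mu'$. Then
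\begin{equation}\label{frozen}
z'=z-Dg,\qquad \norm{\mu'}_D^2-\norm\mu_D^2\le(1-\beta)\bigl(\norm g_D^2-\norm\mu_D^2\bigr).
\end{equation}
We construct a function $V_D$ such that
\begin{equation}\label{contract0}
\E_kV_D(x',\mu')\le(1-\sigma m/10)\,V_D(x,\mu)+o(N)\qquad\text{as }N=N(x,\mu)\to0 .
\end{equation}
All $O(\cdot)$ and $o(\cdot)$ bounds in this step are deterministic and uniform over $D\in\K$.

\smallskip
\noindent{\bf Case-I}: Assumption~\ref{a5}(a) holds. Let $\alpha=\sigma/(8(1-\beta))$ and
\[
V_D(x,\mu)=\tfrac12\min_{\bar x\in X_*}\norm{z-\bar x}_{D^{-1}}^2+\lambda\Delta(x+D\mu)+\alpha\norm\mu_D^2 .
\]
Let $\bar x$ attain the minimum, and let $H=\nabla^2f(\bar x)$, which is symmetric and positive semidefinite. By quadratic growth, both points $y\in\{x,x+D\mu\}$ lie within $O(\sqrt N)$ of $\bar x$. At these points, $\nabla f(y)=H(y-\bar x)+o(\sqrt N)$ and $\Delta(y)=\frac12\ip{y-\bar x}{H(y-\bar x)}+o(N)$. Since this quadratic form is homogeneous and convex,
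\[
\ip{\nabla f(x)}{x-\bar x}=2\Delta(x)+o(N),\qquad
\ip{\nabla f(x)}{D\mu}\le\Delta(x+D\mu)-\Delta(x)+o(N).
\]
Also $\E_k\norm g_D^2\le2A\eta_+\Delta(x)\le4\Delta(x)$. Therefore
\begin{align*}
\tfrac12\E_k\norm{z'-\bar x}_{D^{-1}}^2-\tfrac12\norm{z-\bar x}_{D^{-1}}^2
&=-\ip{\nabla f(x)}{x-\bar x-\lambda D\mu}+\tfrac12\E_k\norm g_D^2\\
&\le-\sigma\Delta(x)+\lambda\bigl(\Delta(x+D\mu)-\Delta(x)\bigr)+o(N).
\end{align*}
Since $x'+D\mu'=x$, the term with $\lambda$ cancels the change in the second term of $V_D$. Together with \eqref{frozen}, this gives
\[
\E_kV_D(x',\mu')-V_D(x,\mu)\le-\tfrac\sigma8\bigl(4\Delta(x)+\norm\mu_D^2\bigr)+o(N).
\]
On the other hand, quadratic growth, \eqref{shift} and $L\eta_+\le2$ give
\[
V_D(x,\mu)\le\Bigl(\frac2{l\eta_-}+2\lambda\Bigr)\Delta(x)+(\lambda^2+2\lambda+\alpha)\norm\mu_D^2\le\frac5{4m}\bigl(4\Delta(x)+\norm\mu_D^2\bigr).
\]
These two inequalities imply \eqref{contract0}.

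\smallskip
\noindent{\bf Case-II}: Assumption~\ref{a5}(b) holds. We use it only through the bound
\begin{equation}\label{growth}
\E_k\norm g_D^2\le M\norm{\nabla f(x)}_D^2 .
\end{equation}
Put $S_1=\norm{\nabla f(x)}_D^2$, $S_2=\norm\mu_D^2/M$ and $c=L\lambda\eta_+\sqrt M/2$. Then $1-L\eta_+M/2=\sigma/2+2c$, and in particular $c+\sigma/4\le\frac12$. Define
\[
V_D(x,\mu)=\Delta(z)+\frac{c+\sigma/4}{(1-\beta)M}\norm\mu_D^2 .
\]
By smoothness, $|\ip{\nabla f(z)-\nabla f(x)}{D\nabla f(x)}|\le L\lambda\eta_+\sqrt{MS_1S_2}\le c(S_1+S_2)$. Hence \eqref{basic} and \eqref{growth} give
\[
\E_k\Delta(z')-\Delta(z)\le-(\sigma/2+2c)S_1+c(S_1+S_2).
\]
By \eqref{frozen}, the second term of $V_D$ increases in expectation by at most $(c+\sigma/4)(S_1-S_2)$. The total change is thus at most $-\frac\sigma4(S_1+S_2)$. Finally, \eqref{shift}, the PL inequality and $L\eta_+M\le2$ give
\[
V_D(x,\mu)\le\frac{S_1}{l\eta_-}+\Bigl(2\lambda^2+\frac1{2(1-\beta)}\Bigr)S_2\le\frac5{2m}(S_1+S_2),
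\]
and \eqref{contract0} follows.

\smallskip
In both cases $V_D(x,\mu)$ is continuous in $(D,x,\mu)$. By \eqref{basic} and \eqref{shift}, there is $C_0$ with $C_0^{-1}N\le V_D\le C_0N$ for all $D\in\K$. Moreover, $\sqrt{V_D}$ is Lipschitz in $x$, uniformly on $\K$, because it is the Euclidean norm of a vector of Lipschitz functions.

Now write the true update as $x_{k+1}=x_k-D_{k+1}\mu_{k+1}$, where $D_{k+1}$ is $\F_{k+1}$-measurable. For $\delta\in(0,1)$, let
\[
G_k=\{N_k\le\delta,\ \norm{D_{k+1}-D}\le\delta\}.
\]
On $G_k$ we have $\norm{x_{k+1}-x'}\le\delta\norm{\mu'}\le\delta\sqrt{C_0V_D(x',\mu')}$, so $V_D(x_{k+1},\mu_{k+1})\le(1+O(\delta))V_D(x',\mu')$. By \eqref{contract0}, we can fix a deterministic $\delta>0$ such that, for every $\F_k$-measurable $D\in\K$,
\[
\E_k\bigl[V_D(x_{k+1},\mu_{k+1})\one_{G_k}\bigr]\le\rho(D)V_D(x_k,\mu_k).
\]
Consequently, if $D$ is $\F_n$-measurable and lies in $\K$ on an event $J_n\in\F_n$, then
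\begin{equation}\label{super}
\rho(D)^{n-k}\,V_D(x_k,\mu_k)\,\one_{J_k},\qquad J_k=J_n\cap G_n\cap\dots\cap G_{k-1},\qquad k\ge n,
\end{equation}
is a non-negative supermartingale. In particular, it is bounded almost surely.

\medskip
\noindent{\bf Step 4: proof of (ii).} Let the $i$-th diagonal entry of $D_k$ be $h/b_{k,i}$ if $\nu_{k,i}>0$, and $h/\max_jb_{k,j}$ otherwise. This choice represents the true update, because $\nu_{k,i}=0$ forces $\mu_{k,i}=0$. By Step~2, almost surely $N_k\to0$ and $D_k$ converges to a matrix $D_\infty$ whose extreme diagonal entries are $\eta^\infty_-$ and $\eta^\infty_+$.

Apply \eqref{super} with $D=D_n$ and $J_n=\{D_n\in\K\}$, for every $n$ and every interval with rational endpoints. These countably many supermartingales are all bounded almost surely. If $\eta^\infty_+<2/\Lambda$, one of the intervals contains $[\eta^\infty_-,\eta^\infty_+]$ in its interior. For that interval and all large $n$, every event $J_k$ with $k\ge n$ occurs. Thus $\limsup_kN_k^{1/k}\le\rho(D_n)$ for all large $n$, and letting $n\to\infty$ gives the stated rate.

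If $h\le2\epsilon/\Lambda$, then $\eta^\infty_+<h/\epsilon\le2/\Lambda$ almost surely. Since $\norm{x_{k+1}-x_k}\le(h/\epsilon)\sqrt{N_{k+1}}$, the iterates converge linearly, and their limit lies in $X_*$.

\medskip
\noindent{\bf Step 5: proof of (iii).} This time let $D_k=\diag(h/b_k)$, and let $\K$ correspond to the interval $[h/(t_p+\epsilon),h/\epsilon]$. By \eqref{Nsum}, for every $K$ there is a deterministic $n<K$ with $\E[N_n\one_{\{n<\tau\}}]\le C_1/K$. Apply \eqref{super} with $D=D_n$ and $J_n=\{n<\tau\}$. On this event, $D\in\K$ and $\rho(D)\le\rho_p$. Hence $\E[N_k\one_{J_k}]\le C_0^2C_1\rho_p^{k-n}/K$, and
\[
Z=\sum_{k\ge n}\bigl(N_k+\norm{g_k}^2\bigr)\one_{J_k}\qquad\text{satisfies}\qquad\E Z\le\frac{(1+2A)C_0^2C_1}{(1-\rho_p)K}.
\]
Let $\delta'=\min\{\delta,(\delta\epsilon^2/h)^2\}$, and choose $K$ so that this bound is at most $p\delta'/4$. Then $\P(Z>\delta')\le p/4$.

Suppose that $Z\le\delta'$ and that $J_k$ occurs. Then $N_k\le\delta$ and
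\[
\norm{D_{k+1}-D_n}\le\frac h{\epsilon^2}\Bigl(\sum_{j=n}^k\norm{g_j}^2\Bigr)^{1/2}\le\delta,
\]
so $J_{k+1}$ occurs. By induction, all $J_k$ occur on $\{\tau=\infty,\,Z\le\delta'\}$. By the maximal inequality, the supermartingale \eqref{super} exceeds $4C_0C_1/p$ with probability at most $p/4$. So, with probability at least $1-p$, we have $\Delta_k\le Ar^2/2$ for all $k$, and $\Delta_k\le4C_0^2C_1\rho_p^{k-n}/p$ for all $k\ge n$. This proves (iii) with $C=\rho_p^{-K}\max\{Ar^2/2,\,4C_0^2C_1/p\}$.
\end{proof}

Theorem~\ref{t1}(ii) is also informative when $\epsilon$ is very small, as it usually is in practice. The denominators never decrease. So, for any stepsize, almost every run in which all of them eventually exceed $h\Lambda/2$ converges linearly.

\begin{remark}
For exact gradients and $\beta=0$, the per-iteration contraction of~\cite[Theorem~1]{cb} holds for all $h<2\epsilon/L$, with an explicit factor. Let $c=1-Lh/(2\epsilon)$. By \eqref{basic}, $\Delta_{k+1}\le\Delta_k-hc\sum_ig_{k,i}^2/b_{k+1,i}$. Summing over $k<n$ gives $\Delta_0/(hc)\ge\nu_{n,i}/b_{n,i}\ge b_{n,i}-2\epsilon$. The PL inequality then yields
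\[
\Delta_{k+1}\le\Bigl(1-\frac{2lh^2c^2}{2\epsilon hc+\Delta_0}\Bigr)\Delta_k\qquad\text{for all }k\ge0 .
\]
\end{remark}

\section{Linear convergence of stochastic Adam}

\begin{theorem}\label{t2}
Run Adam with any constant $\beta=\beta_1\in[0,1)$, any $\epsilon>0$, and
\[
0<1-\beta_2\le10^{-7}\Bigl(\frac{1-\beta}{\kappa d}\Bigr)^2,\qquad0<h\le\frac{(1-\beta_2)^{3/2}\,\epsilon}{10A\sqrt d}.
\]
If Assumptions~\ref{a1}--\ref{a4} hold, then for every $x_0$, almost surely, $x_k$ converges to a minimizer and
\[
\limsup_{k\to\infty}\Delta_k^{1/k}\le1-\frac{lh}{12\epsilon}.
\]
\end{theorem}

\begin{proof}
Here $\gamma=1-\beta_2$ and $\theta=1-\gamma$. Condition \eqref{mild} holds because $\gamma\le(1-\beta)/2$ and $\theta^{-1/2}\le1+\gamma$. We use Step~1 of the previous proof with $a=\epsilon/A$, so that $h/a\le\gamma^{3/2}/(10\sqrt d)$. Define
\[
P_k=\frac{s_k^2}{A^2R_k^2}=1-\frac{a^2}{R_k^2},\qquad Y_k=\frac{\norm{\nu_k}_1}{A^2R_k^2},\qquad\Pi_K=\sum_{k<K}\E P_k .
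\]
We compare each term of \eqref{master} with $\Pi_K$.

\medskip
\noindent{\bf Step 1: the second moments.} By \eqref{w}, $|R_{k+1}-R_k|\le2h\sqrt{d/\gamma}\le\gamma a/5$. Hence $(R_k/R_{k+1})^2\le1+\gamma/2$, and the recursion for $\nu_k$ gives
\[
\E Y_{k+1}\le(1-\gamma/2)\,\E Y_k+\tfrac32\gamma\,\E P_k .
\]
Since $Y_0=0$ and $P_k\le1$, it follows that
\begin{equation}\label{Y}
\E Y_k\le3,\qquad\sum_{k<K}\E Y_k\le3\Pi_K .
\end{equation}

\medskip
\noindent{\bf Step 2: the error terms.} The minimum of two numbers is at most any convex combination of them, so
\[
q_k\le P_k+(1-P_k)\norm{\nu_k}_1/\epsilon^2=P_k+Y_k .
\]
Thus $\E Q_K\le4\Pi_K$. Also,
\[
\log\bigl(1+\norm{\nu_K}_1/\epsilon^2\bigr)=\log\bigl(1+Y_KR_K^2/a^2\bigr)\le\log(1+Y_K)+2\log(R_K/a)\le Y_K+R_K/a .
\]
By \eqref{U}, \eqref{Y} and $R_K\ge a$, we obtain $\E U_K\le\frac{4d}{\gamma a}\E R_K+8d\,\Pi_K$.

\medskip
\noindent{\bf Step 3: the descent term.} We have $B_k/(AR_k)=\sqrt{Y_k}+\sqrt{P_k}+a/R_k\le\sqrt{Y_k}+2$. Therefore
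\[
\frac{\Delta_k}{R_kB_k}\ge\frac{P_k}{2(2+\sqrt{Y_k})}\ge\frac{P_k-Y_k/9}{10}.
\]
The last inequality is clear for $Y_k\le9$, and its right side is negative otherwise. By \eqref{Y}, the expected sum of these terms over $k<K$ is at least $\Pi_K/15$. Substituting all these bounds and $h/a\le\sqrt\gamma$ into \eqref{master} with $T=K$,
\[
\E R_K+\frac{h\,\Pi_K}{15\kappa}\le R_0+\frac{34dh}{(1-\beta)a\sqrt\gamma}\,\E R_K+\frac{68d\sqrt\gamma}{1-\beta}\,h\,\Pi_K .
\]
By the hypotheses, the first fraction on the right is at most $1$ and the second is at most $1/(30\kappa)$. Hence $\Pi_K\le30\kappa R_0/h$ for all $K$.

\medskip
\noindent{\bf Step 4: the rate.} By Step~3 and \eqref{Y}, $\sum_k(P_k+Y_k)<\infty$ almost surely. So $R_k\to a$, $\Delta_k\to0$ and $\nu_k\to0$. Since $\gamma g_k^2\le\nu_{k+1}$, also $g_k\to0$ and $\mu_k\to0$. Thus $N_k\to0$, and $D_k=\diag(h/b_k)$ converges to $D=\eta I$, where $\eta=h/\epsilon$.

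For this scalar matrix, Assumptions~\ref{a3} and~\ref{a4} give \eqref{growth} with $M=\kappa$. Case-II of the previous proof therefore applies with $\K=\{D\}$ and $\Lambda=L(\kappa+2\lambda\sqrt\kappa)\le2A\kappa/(1-\beta)$. Since $A\eta=h/a\le\gamma$, we have $\Lambda\eta\le1$ and $l\eta\le(1-\beta)^2$. Hence $\rho(D)\le1-l\eta/12$. Almost surely, $G_k$ occurs for all large $k$. Boundedness of \eqref{super} for every $n$ then gives $\limsup_kN_k^{1/k}\le\rho(D)$. The iterates converge because $\norm{x_{k+1}-x_k}\le\eta\sqrt{N_{k+1}}$.
\end{proof}

The rate in Theorem~\ref{t2} is deterministic and does not depend on $x_0$, because Adam forgets early gradients. AdaGrad retains them, and its rate depends on the run.

\section{Sharpness of the guarantee for AdaGrad}

The next theorem shows that Theorem~\ref{t1} has the best possible stepsize range and that its linear rate cannot be asserted in expectation. It also shows that SGD has no such guarantee. All three examples satisfy Assumptions~\ref{a1}--\ref{a4} and~\ref{a5}(a).

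\begin{theorem}\label{t3}
\leavevmode
\begin{enumerate}[(i)]
\item For all $\beta\in[0,1)$, $A,\epsilon>0$ and $h>2\epsilon/A$, there are a function $f(x)=lx^2/2$ on $\R$, an initial point and stochastic gradients for which AdaGrad satisfies $\limsup_kk^2\Delta_k>0$ on every sample path.
\item Let $f(x)=x^2/2$, $x_0=1$ and $g_k=\xi_kx_k$, where the $\xi_k$ are independent and uniform on $\{-1,3\}$. For all $h,\epsilon>0$, AdaGrad with $\beta=0$ satisfies $\E\Delta_k\ge\exp(-O(k^{2/3}))$.
\item There is an absolute constant $c_0$ with the following property. For arbitrarily large $\kappa$, there are a function $f$ on $\R^2$ with $L=A$ and a point $x_0\notin X_*$ such that, for each $\eta\in[c_0/(\kappa A),\,2/A]$ and suitable stochastic gradients, the SGD iterates $x_{k+1}=x_k-\eta g_k$ satisfy $f(x_k)=f(x_0)$ for all $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
\noindent{\bf Part (i).} We switch between exact and destabilizing gradients so that the auxiliary iterate $z_k$ of \eqref{z} stays of order $1/k$. Let $\eta=h/\epsilon$. Choose $\sigma\in(0,1)$ with $\chi:=(1-\sigma)^2A\eta-1>1$, and then $n\ge1$ with $3\beta^n<\sigma$. Put
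\[
\upsilon=8\eta l,\qquad\phi(y)=\frac{\beta(y+\upsilon)}{1-\upsilon}.
\]
Choose $l\in(0,A]$ so small that $\upsilon<1$, $\chi(1-\upsilon)^n\ge1$, $\phi(3)\le3$, $\phi(\sigma)\le\sigma$, and the $n$-th iterate of $\phi$ maps $3$ to a value at most $\sigma$.

Let $r_k=r/(k+K)$, where $K\ge n+1$ is so large that $r_{k+1}/r_k\ge1-(1-\sigma)^2\eta l$ for all $k$. Then also $r_k\le2r_{k+n+1}$. The constant $r>0$ is fixed below. Start at $x_0=r_0$, and put $y_k=|x_k-z_k|/|z_k|$. Call time $k$ \emph{settled} if $y_k\le\sigma$. Time $0$ is settled. The gradients are defined as follows.
\begin{itemize}
\item If $k$ is settled and $|z_k|\le r_k$, let $g_k=Ax_k$ with probability $l/A$, and $g_k=0$ otherwise. We call the first outcome a \emph{kick}.
\item At all other times, let $g_k=lx_k$.
\end{itemize}
Then $\E_kg_k=lx_k$ and $\E_kg_k^2\le Alx_k^2=2A\Delta_k$.

We have $x_k-z_k=\lambda hw_k$ and $0\le b_{k+1}-b_k\le|g_k|$. So \eqref{z} and the definition of $z_{k+1}$ give
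\[
z_{k+1}=z_k-\eta_kg_k,\qquad x_{k+1}-z_{k+1}=\beta(x_k-z_{k+1}),
\]
for some $\eta_k$ with $|\eta_k-h/b_{k+1}|\le|x_k-z_k|/\epsilon$. Hence there is $\delta>0$ such that
\begin{equation}\label{band}
(1-\sigma)\eta\le\eta_k\le(1+\sigma)\eta\qquad\text{whenever }\nu_{k+1}\le\delta\text{ and }|x_k-z_k|\le\delta .
\end{equation}
With $C=2^{n+3}A\eta$, we prove by induction that
\begin{equation}\label{track}
y_k\le3,\qquad(1-\upsilon)r_k\le|z_k|\le Cr_k .
\end{equation}
If \eqref{track} holds up to time $k$, then $|x_k-z_k|\le3Cr_0$ and $\nu_{k+1}\le16A^2C^2\sum_{j\ge0}r_j^2$. Fix $r$ so small that both bounds are at most $\delta$. Then the conclusion of \eqref{band} is available at each step of the induction. A kick thus gives
\[
\chi|z_k|\le|z_{k+1}|\le4A\eta|z_k|,\qquad y_{k+1}\le1+|x_k|/|z_{k+1}|\le3 .
\]
Any other step has $|g_k|\le4l|z_k|$, and so it gives $|z_{k+1}-z_k|\le\upsilon|z_k|$ and $y_{k+1}\le\phi(y_k)$.

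We now pass from a settled time $k$ to the next settled time.
\begin{itemize}
\item If $|z_k|>r_k$, then $k+1$ is settled and $1-\upsilon\le|z_{k+1}|/|z_k|\le1-(1-\sigma)^2\eta l$. So \eqref{track} holds at $k+1$.
\item If $|z_k|\le r_k$ and $g_k=0$, then $k+1$ is settled and $z_{k+1}=z_k$. Again \eqref{track} holds at $k+1$.
\item After a kick, the next settled time $k'$ is at most $k+n+1$. For $k<j\le k'$ we have $y_j\le3$, $|z_j|\ge\chi(1-\upsilon)^n|z_k|\ge(1-\upsilon)r_j$, and $|z_j|\le2^{n+2}A\eta r_k\le Cr_j$.
\end{itemize}
This proves \eqref{track} and shows that infinitely many times are settled. At each of them, $|x_k|\ge(1-\sigma)(1-\upsilon)r_k$, which proves (i).

\medskip
\noindent{\bf Part (ii).} Assumption~\ref{a4} holds with $A=5$. Let $n\ge36h^2$. With probability $2^{-n}$, we have $\xi_0=\dots=\xi_{n-1}=-1$. On this event, $x_j\ge1$ for $j\le n$, and hence $\nu_n\ge n$. For $j\ge n$, whatever the value of $\xi_j$,
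\[
x_{j+1}\ge(1-3h/\sqrt n)\,x_j\ge e^{-6h/\sqrt n}x_j .
\]
Therefore $\E\Delta_k\ge2^{-n-1}e^{-12hk/\sqrt n}$ for $k\ge n$. For large $k$, take $n=\lceil k^{2/3}\rceil$.

\medskip
\noindent{\bf Part (iii).} Let $v_\pm=(0,\pm1)$. Take a smooth function $\psi$ that equals $\pi/2$ near $0$ and vanishes on $[1/3,\infty)$. In the disc of radius $1/2$ about $v_\pm$, let $\Phi$ rotate each point $x$ about $v_\pm$ through the angle $\mp\psi(\norm{x-v_\pm})$. Outside the two discs, let $\Phi$ be the identity. Then $\Phi$ is a smooth diffeomorphism of $\R^2$. Its first coordinate $\varphi$ satisfies
\[
\varphi(v_\pm)=0,\qquad\nabla\varphi(v_\pm)=(0,\pm1),\qquad C^{-1}\le\norm{\nabla\varphi}^2\le C,\qquad\norm{\nabla^2\varphi}\le C
\]
for an absolute constant $C\ge1$. Moreover, $|\varphi|\le\frac12$ in the discs and $\nabla^2\varphi=0$ outside them.

For $S\ge1$, let $f=\frac12(\varphi+S)^2$. Then $f_*=0$, and the PL inequality holds with $l=1/C$. The Hessian $\nabla\varphi\nabla\varphi^\top+(\varphi+S)\nabla^2\varphi$ is uniformly continuous and has norm at most $3CS$. We take $L=A=3CS$, so that $\kappa=3C^2S$.

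At $v_\pm$, let $g_k=(0,\pm2/\eta)$ with probability $\eta S/2\le1$, and $g_k=0$ otherwise. Elsewhere use the exact gradient. This estimate is unbiased. At $v_\pm$ it satisfies $\E_k\norm{g_k}^2=2S/\eta\le AS^2=2A\Delta_k$ as soon as $\eta\ge2/(AS)=6C^2/(\kappa A)$. Started at $v_+$, SGD never leaves $\{v_+,v_-\}$, and $f=S^2/2$ at both points. This proves (iii) with $c_0=6C^2$.
\end{proof}

Theorems~\ref{t1}(ii) and~\ref{t3}(i) together show that, under Assumptions~\ref{a1}--\ref{a4} and~\ref{a5}(a), linear convergence of AdaGrad is guaranteed exactly when $h\le2\epsilon/A$, whatever the momentum. On the instances of Theorem~\ref{t3}(iii), AdaGrad with initial learning rate $h/\epsilon=\eta$ converges linearly almost surely, while SGD with learning rate $\eta$ makes no progress.

\begin{remark}
The example in (i) also satisfies Assumption~\ref{a5}(b), with $L=l$ and $M=A/l$. So for $\beta=0$, the threshold $2\epsilon/(LM)$ is exact as well. The example in (ii) satisfies Assumption~\ref{a5}(b) with $M=5$, and its proof is unchanged if $b_k$ replaces $b_{k+1}$ in \eqref{alg}. Thus the linear convergence in expectation described in~\cite[Section~4]{cb} cannot hold in general when the additive noise term is zero.
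\end{remark}

\section{Summary}

We proved that stochastic AdaGrad and Adam, with constant parameters and arbitrary momentum, converge linearly with probability one on smooth PL objectives in the interpolation regime. A single inequality for a smoothed square root of the optimality gap shows that the preconditioners of both methods converge, and a local contraction then gives the rate. For AdaGrad, under second-order regularity at the minimizers, the admissible stepsizes are exactly $h\le2\epsilon/A$. This range exceeds that of SGD by a factor of the order of the condition number. Our results leave open the exact range of $(\beta_2,h)$ for stochastic Adam.

\end{document}
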